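\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vsi}{{\boldsymbol{\sigma}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}

\begin{document}

\title{On the inverse problem for Parisi measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the Parisi measure of a mixed $p$-spin model says about the model. For Ising spins without external field, we prove that it determines the derivative of the covariance function on its support. In particular, a Parisi measure with infinite support belongs to only one such model. For arbitrary bounded real spins, with the usual self-overlap correction in the Hamiltonian, the Parisi measure and the law of a single spin together give the same information, and they also determine the reference measure. We characterize the pairs that occur by a criterion that is linear in the covariance function, and we obtain a Crisanti--Sommers formula for all these models. The proofs rest on a monotonicity formula for the Parisi PDE. It shows that, once the law of a single spin is held fixed, the overlap is a strongly monotone function of the variance profile of the cavity field.
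\end{abstract}

\section{Introduction and main results}\label{intro}

The equilibrium of a mean field spin glass is described by a probability measure on the possible values of the overlap, the Parisi measure. Most work on this object starts from a model and asks what its measure looks like. Auffinger and Chen \cite{AC1} proved several properties that hold for all Ising models without external field, and the support is now known for the Sherrington--Kirkpatrick (SK) model \cite{L1,L2} and for the pure $p$-spin models without field \cite{Z}.

This paper goes in the opposite direction, from the measure to the model. For spherical spins this can be done by hand. The Crisanti--Sommers formula \cite{CS,T2} splits the free energy into a term that is linear in the covariance and an explicit term that does not involve the model, and the covariance can then be read off the measure; see \cite[Section 5]{AC1}. For other spins the covariance is a coefficient in a nonlinear PDE, and the corresponding relations in \cite{AC1} are implicit. We show that the spherical picture nevertheless holds for every bounded distribution of real spins.

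We first define the models. A \emph{mixture} is a nonzero series $\xi(q)=\sum_{p\geq2}\beta_p^2q^p$ with $\sum_p2^p\beta_p^2<\infty$. A \emph{prior} is a probability measure $\tau$ on $[-1,1]$ that is not a Dirac mass, and a \emph{model} is a pair $(\xi,\tau)$. Let $H_N$ be the centered Gaussian process on $[-1,1]^N$ with
$$
\e H_N(\vsi)H_N(\vsi')=N\xi(R(\vsi,\vsi')),\qquad R(\vsi,\vsi')=\frac1N\sum_{i\leq N}\sigma_i\sigma_i'.
$$
The free energy is
\begin{equation}\label{FN}
F_N=\frac1N\e\log\int\exp\Big(H_N(\vsi)-\frac N2\xi(R(\vsi,\vsi))\Big)d\tau^{\otimes N}(\vsi).
\end{equation}
The Ising model with external field $h$ has $\tau(\pm1)=e^{\pm h}/(2\cosh h)$. In that case the self-overlap correction in \eqref{FN} is a constant. For other priors it is part of the definition of the model.

A \emph{path} is a bounded nondecreasing function $\zeta:(0,1)\to[0,\infty)$, defined up to null sets. We write $\|\cdot\|$ for the norm of $L^2(0,1)$. Given a path $\zeta$ and a prior $\tau$, let $m(t)$ be the Lebesgue measure of $\{\zeta\leq t\}$, and let $\Phi=\Phi_{\zeta,\tau}$ solve the Parisi PDE on $[0,\infty)\times\R$,
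\begin{equation}\label{pde}
\begin{split}
&\Phi_t+\tfrac12\big(\Phi_{xx}+m(t)\Phi_x^2\big)=0,\\
&\Phi(t,x)=\log\int e^{\sigma x-t\sigma^2/2}\,d\tau(\sigma)\quad\text{for }t\geq\sup\zeta.
\end{split}
\end{equation}
For a standard Brownian motion $W$, define
\begin{equation}\label{sde}
dX_t=m(t)\Phi_x(t,X_t)\,dt+dW_t,\qquad X_0=0,
\end{equation}
and set $M_t=\Phi_x(t,X_t)$ and $\Gamma(t)=\e M_t^2$. The \emph{spin marginal} of $(\zeta,\tau)$ is
\begin{equation}\label{marg}
\nu=\e\,\pi_{T,X_T},\qquad d\pi_{T,x}(\sigma)=e^{\sigma x-T\sigma^2/2-\Phi(T,x)}\,d\tau(\sigma).
\end{equation}
Here $T\geq\sup\zeta$ is arbitrary, because $\pi_{t,X_t}$ is a martingale for $t\geq\sup\zeta$.

For a probability measure $\mu$ on $[0,1]$, let $\mu^{-1}$ be its quantile function and $q_M$ the largest point of its support. With $\theta(q)=q\xi'(q)-\xi(q)$, the Parisi formula reads
\begin{equation}\label{parisi}
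\lim_{N\to\infty}F_N=\min_\mu\cP(\mu),\qquad
\cP(\mu)=\Phi_{\xi'\circ\mu^{-1},\tau}(0,0)+\frac12\int\theta\,d\mu.
\end{equation}
See \cite{T1,P1} for Ising spins and \cite{MP} for general priors. Our proofs concern only the variational problem on the right. A minimizer $\mu_P$ is called a \emph{Parisi measure}, and the spin marginal $\nu_P$ of $(\xi'\circ\mu_P^{-1},\tau)$ is called its spin marginal. In the Parisi solution, these are the law of the overlap and the law of one spin; see \cite{P2,AL} for rigorous results on the overlap. For Ising spins $\nu_P$ is specified by the magnetization, and it is uniform when $h=0$.

We address three questions.
\begin{itemize}
\item[$(Q1)$] Do these order parameters determine the model?
\item[$(Q2)$] Which measures are Parisi measures, and of which models?
\item[$(Q3)$] Is there a Crisanti--Sommers formula away from the sphere?
\end{itemize}
Our first theorem answers $(Q1)$. It is an analogue of the Hohenberg--Kohn theorem \cite{HK}, by which the density of an electron gas determines the potential.

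\begin{theorem}\label{rigid}
Suppose that $\mu$ is a Parisi measure of two models $(\xi_0,\tau_0)$ and $(\xi_1,\tau_1)$, with the same spin marginal in both.
\begin{itemize}
\item[$(i)$] We have $\tau_0=\tau_1$. On $\supp\mu$, the function $\xi_0-\xi_1$ is constant and $\xi_0'=\xi_1'$.
\item[$(ii)$] If $\supp\mu$ is infinite, then $\xi_0=\xi_1$.
\end{itemize}
For two Ising models without external field, the assumption on the spin marginal holds automatically.
\end{theorem}

\begin{example}[SK and pure $p$-spin models]\rm
Take Ising spins and $h=0$. The support of $\mu_P$ contains an interval for $\xi(q)=\beta^2q^2/2$ with $\beta>1$ \cite{L1}, and for the pure $p$-spin model below its Gardner temperature \cite{Z}. Hence no other mixture, at any temperature, has the same Parisi measure as one of these models.
\end{example}

\begin{example}[finitely many interactions]\rm
Take Ising spins and $h=0$ again. Then $0\in\supp\mu$ by \cite[Theorem 1]{AC1}, so the constant in $(i)$ is zero. If $\supp\mu$ has $k$ positive points, then $\xi_0-\xi_1$ has $k$ positive double zeros. By Descartes' rule of signs, $\mu$ determines $\xi$ among the mixtures that use a given set of at most $2k$ degrees. For instance, in the $(2+p)$-spin model every Parisi measure other than $\delta_0$ determines both $\beta_2^2$ and $\beta_p^2$.
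\end{example}

We turn to $(Q2)$. From now on $\nu$ denotes a probability measure on $[-1,1]$ that is not a Dirac mass, with mean $b$ and second moment $u$. We call the pair $(\mu,\nu)$ \emph{admissible} if $\supp\mu\subset[b^2,u)$.

\begin{theorem}\label{char}
A Parisi measure and its spin marginal form an admissible pair. To every admissible pair $(\mu,\nu)$ one can attach a prior $\tau_{\mu,\nu}$ and a $C^2$ function $\Xi_{\mu,\nu}$ on $[b^2,u)$, with $\Xi_{\mu,\nu}''\geq1$, such that the following are equivalent for every model $(\xi,\tau)$.
\begin{itemize}
\item[$(a)$] $\mu$ is a Parisi measure of $(\xi,\tau)$, with spin marginal $\nu$.
\item[$(b)$] $\tau=\tau_{\mu,\nu}$, and every point of $\supp\mu$ maximizes $\xi-\Xi_{\mu,\nu}$ over $[b^2,u)$.
\end{itemize}
When they hold, $\xi'=\Xi_{\mu,\nu}'$ on $\supp\mu$.
\end{theorem}

The point is that $\Xi_{\mu,\nu}$ does not depend on the model. A pair occurs in some model exactly when the graph of some mixture, shifted vertically, lies below that of $\Xi_{\mu,\nu}$ and touches it along $\supp\mu$. This is a system of linear equations and inequalities in $(\beta_p^2)$. In particular, the mixtures that produce a given pair form a convex set.

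\begin{example}[high temperature]\rm
Take Ising spins and $\xi(q)=\beta^2q^2/2$ with $\beta<1$. Then $\xi-\Xi_{\mu,\nu}$ is strictly concave, and $\delta_q$ is a Parisi measure when $q=\e\tanh^2(h+\beta\sqrt q\,z)$, with $z$ standard Gaussian. For any $q\in[0,1)$ and $\beta<1$, some $h$ solves this equation. Thus the spin marginal cannot be dropped from Theorem \ref{rigid}$(i)$. The case $q=0$ shows that $(ii)$ can fail for a finite support. We do not know whether an Ising Parisi measure with infinite support determines $|h|$ without the magnetization.
\end{example}

To answer $(Q3)$, let $(\mu,\nu)$ be admissible and put
$$
\hat\mu(q)=\int_q^u\mu([0,r])\,dr.
$$
Let $(Z_q)_{b^2\leq q\leq q_M}$ be a standard Brownian motion with $Z_{b^2}=0$. We call a coupling of $Z$ with a random variable $\sigma$ of law $\nu$ \emph{normalized} if
$$
\e\Big[\,\e[\sigma\,|\,Z_r,\ r\leq q]^2\Big]=q\qquad\text{for all }q\in[b^2,q_M].
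$$
By the martingale representation theorem, $a(q)=\frac{d}{dq}\e[\sigma Z_q]$ then exists almost everywhere and $|a|\leq1$. Writing $I$ for mutual information, define
\begin{equation}\label{S}
S_\nu(\mu)=\sup\Big\{\frac12\int_{b^2}^{q_M}\frac{a(q)^2}{\hat\mu(q)}\,dq-I(\sigma;Z)\Big\},
\end{equation}
where the supremum is over normalized couplings. This functional involves neither $\xi$ nor $\tau$. We write $\KL$ for relative entropy.

\begin{theorem}\label{cs}
For every model $(\xi,\tau)$,
\begin{equation}\label{csf}
\min_\mu\cP(\mu)=\max_\nu\ \inf_{\mu}\Big\{S_\nu(\mu)-\frac12\int\xi\,d\mu-\KL(\nu|\tau)\Big\},
\end{equation}
where the infimum is over $\mu$ such that $(\mu,\nu)$ is admissible. The maximum is attained at $\nu_P$, and for this $\nu$ the infimum is attained at $\mu_P$. For every admissible pair, the supremum in \eqref{S} is attained by a coupling that satisfies
\begin{equation}\label{Xiprime}
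\Xi_{\mu,\nu}'(q)=\int_{b^2}^q\frac{a(r)^2}{\hat\mu(r)^2}\,dr,\qquad b^2\leq q\leq q_M.
\end{equation}
\end{theorem}

The spherical formulas correspond to $a\equiv1$, as we explain in Section \ref{sphere}. All three theorems follow from the next one, which is a statement about the Parisi PDE alone.

\begin{theorem}\label{mono}
Fix $\nu$.
\begin{itemize}
\item[$(i)$] For every path $\zeta$ there is exactly one prior $\tau=\tau(\zeta,\nu)$ such that $(\zeta,\tau)$ has spin marginal $\nu$. With this prior, define
$$
\varphi_\nu(\zeta)=\Phi_{\zeta,\tau}(0,0)+\KL(\nu|\tau),\qquad q_\zeta=\Gamma\circ\zeta.
$$
\item[$(ii)$] If the paths $\zeta_0$ and $\zeta_1$ are bounded by $T$, then
\begin{equation}\label{strong}
\int_0^1(\zeta_1-\zeta_0)(q_{\zeta_1}-q_{\zeta_0})\geq e^{-6T}\Var(\nu)^2\,\|\zeta_1-\zeta_0\|^2.
\end{equation}
The functional $\varphi_\nu$ is strictly concave, with gradient $-q_\zeta/2$.
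\item[$(iii)$] For every admissible $(\mu,\nu)$ there is exactly one path $\zeta$ with $q_\zeta=\mu^{-1}$. The iteration $\zeta^0=0$, $\zeta^{n+1}=\zeta^n+\mu^{-1}-q_{\zeta^n}$ converges to it in $L^2$ at a geometric rate.
\end{itemize}
\end{theorem}

For a Parisi measure, the path in $(iii)$ is $\xi'\circ\mu_P^{-1}$. So the iteration reconstructs $\xi'$ on the support, and \eqref{strong} makes the reconstruction stable. It matters that $\nu$, and not $\tau$, is held fixed. For example, $t\mapsto\e\tanh^2(h+\sqrt t\,z)$ decreases near $t=0$ when $\tanh^2h>1/3$. The failure of concavity for a fixed prior was pointed out by Mourrat \cite{M1}.

The closest earlier results concern concavity for Ising spins. Without field, it was proved along rays by Auffinger and Chen \cite{AC3}, and in all directions by Chen, Issa and Mourrat \cite{CIM} and by Ho \cite{Ho}. Boursier and Mourrat \cite{BM} treat external fields by prescribing the magnetization, which is the Ising case of prescribing $\nu$. The last three papers apply concavity to multi-species models through Hopf-type formulas. For Ising spins, and with $S_\nu$ written as an abstract Legendre transform, \eqref{csf} is a formula of that type and should be credited to them. As far as we know, the concavity for general $\nu$, the bound \eqref{strong}, the expression \eqref{S} and the solution of the inverse problem are new. Martingales normalized by their second moment appear in the work of El Alaoui, Montanari and Sellke \cite{EMS} on optimization. Other borrowed tools are credited where we use them.

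Section \ref{secpde} collects the properties of the PDE that we need and proves Theorem \ref{mono}$(i)$. Section \ref{secmono} contains the main step, a monotonicity formula for the linearized equations. The theorems are proved in Section \ref{proofs} and compared with the spherical model in Section \ref{sphere}. The Appendix contains the growth estimates used in Section \ref{secmono}.

\section{The Parisi PDE with a prescribed spin marginal}\label{secpde}

Let $\cZ_T$ be the set of paths bounded by $T$, with the $L^2$ topology. Measures carry the weak topology. We write
$$
B=\Phi_x,\qquad\chi=\Phi_{xx},\qquad\cL=\partial_t+\tfrac12\partial_x^2+mB\partial_x.
$$
Inside an expectation, functions of $(t,x)$ are evaluated at $(t,X_t)$. Differentiating \eqref{pde} gives $\cL B=0$ and $\cL\chi=-m\chi^2$. The first proposition is standard for Ising spins \cite{AC1,JT1}, and we include the argument for a general prior.

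\begin{proposition}\label{basic}
Let $\zeta\in\cZ_T$, let $\tau$ be a prior, and let $\nu$ be their spin marginal.
\begin{itemize}
\item[$(i)$] We have $|B|\leq1$, $0<\chi\leq1$ and $dM_t=\chi\,dW_t$. The measures $\nu$ and $\tau$ are equivalent, and $\log(d\nu/d\tau)$ is bounded.
\item[$(ii)$] The quantities $\Phi(0,0)$, $\nu$ and $\Gamma\in C[0,T]$ depend continuously on $(\zeta,\tau)$, even if Dirac masses are allowed for $\tau$.
\item[$(iii)$] $\Gamma$ is a $C^1$ bijection from $[0,\infty)$ onto $[b^2,u)$, with $\Gamma'=\e\chi^2\in(0,1]$. Moreover,
\begin{equation}\label{Echi}
\e\chi(t,X_t)=\int_t^\infty m\Gamma'\leq\frac1{\sqrt t},\qquad\chi(0,0)\geq\frac{\Var(\nu)}{1+T}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
For a step path, the Cole--Hopf transformation gives a solution whose $x$-derivatives of positive order are bounded. Start \eqref{sde} from $(t,x)$ with $t\leq T$. By It\^o's formula, $dM=\chi\,dW$ and
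\begin{equation}\label{ito}
B(t,x)=\e B(T,X_T),\qquad\chi(t,x)=\e\chi(T,X_T)+\e\int_t^Tm\chi^2.
\end{equation}
At time $T$ we have $\chi>0$ and $\chi+B^2\leq1$. Since $\e\int_t^T\chi^2\leq\e M_T^2$, we get $|B|\leq1$ and $0<\chi\leq1$. For $j\geq3$, the function $(\cL+jm\chi)\partial_x^j\Phi$ is $m$ times a polynomial in $x$-derivatives of $\Phi$ of orders between $2$ and $j-1$. By induction, $\partial_x^j\Phi$ is bounded in terms of $j$ and $T$ only.

The difference of two solutions $\Phi,\tilde\Phi$ satisfies a linear equation with drift bounded by $1$ and source bounded by $|m-\tilde m|/2$. Hence
$$
|\Phi-\tilde\Phi|(t,x)\leq\tfrac12\|\zeta-\tilde\zeta\|+\e\sup_{|y-x|\leq T+|W_T-W_t|}|\Phi-\tilde\Phi|(T,y).
$$
This defines $\Phi$ for all paths by continuity. Together with the derivative bounds, it shows that $\Phi$ and its $x$-derivatives are continuous in $(\zeta,\tau)$, locally uniformly. By Gronwall's lemma so is $X$. This proves $(ii)$, and the identities from It\^o's formula pass to the limit. The exponent in \eqref{marg} is bounded in absolute value by $2|x|+T$, and $|X_T|\leq T+|W_T|$. This completes $(i)$.

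Next, $M_0=b$ and $\Gamma'=\e\chi^2$. By \eqref{ito}, $\e\chi$ is nonincreasing in $t$, so
$$
t\,\e\chi(t,X_t)\leq\int_0^t\e\chi=\e M_tW_t\leq\sqrt t.
$$
For $t\geq T$ we have $\e\chi=u-\Gamma(t)$. Thus $\Gamma(t)\to u$, and \eqref{ito} gives the first part of \eqref{Echi}. Finally, $u-b^2=\e\chi(T,X_T)+\int_0^T\e\chi^2\leq(1+T)\chi(0,0)$.
\end{proof}

We will use the control representation of \cite{AC2,JT1}, in the martingale form of Mourrat \cite{M2}. Let $\pi$ be a random probability measure on $[-1,1]$ that is measurable with respect to $(W_t)_{t\leq T}$. Let $M^\pi_t$ be the conditional expectation of $\int\sigma\,d\pi$ given $(W_r)_{r\leq t}$. For $\zeta\in\cZ_T$, set
$$
J_\zeta(\pi)=\e M^\pi_TW_T+\frac12\int_0^Tm(t)\,\e(M^\pi_t)^2\,dt-\frac T2\,\e\int\sigma^2d\pi.
$$

\begin{proposition}\label{var}
We have $\Phi_{\zeta,\tau}(0,0)=\max_\pi\{J_\zeta(\pi)-\e\KL(\pi|\tau)\}$, and the only maximizer is $\pi_{T,X_T}$.
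\end{proposition}

\begin{proof}
We may assume $\e\KL(\pi|\tau)<\infty$. Put $Y_t=W_t+\int_0^tmM^\pi$. It\^o's formula gives
$$
\Phi(0,0)=\e\Phi(T,Y_T)-\frac12\e\int_0^Tm\,(M^\pi_t)^2dt+\frac12\e\int_0^Tm\,(M_t^\pi-B(t,Y_t))^2dt.
$$
Insert the identity $\Phi(T,y)=\int(\sigma y-T\sigma^2/2)d\pi-\KL(\pi|\tau)+\KL(\pi|\pi_{T,y})$, and use that $M^\pi$ is a martingale. We find that $\Phi(0,0)-J_\zeta(\pi)+\e\KL(\pi|\tau)$ equals
$$
\e\KL(\pi|\pi_{T,Y_T})+\frac12\e\int_0^Tm\,(M_t^\pi-B(t,Y_t))^2dt.
$$
This vanishes for $\pi=\pi_{T,X_T}$. Conversely, if it vanishes, then $Y$ solves \eqref{sde}, so $Y=X$ and $\pi=\pi_{T,X_T}$.
\end{proof}

\begin{proposition}\label{prior}
Theorem \ref{mono}$(i)$ holds, and $\tau(\zeta,\nu)$ and $q_\zeta$ are jointly continuous in $\zeta\in\cZ_T$ and $\nu$. If $\nu$ has finite support and $\zeta$ is a step path with values $0<t_1<\dots<t_k$, then $\tau(\zeta,\nu)$ is a smooth function of $(t_1,\dots,t_k)$. Furthermore,
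\begin{equation}\label{constr}
\varphi_\nu(\zeta)=\max_{\e\pi=\nu}\{J_\zeta(\pi)-\e\KL(\pi|\nu)\}.
\end{equation}
\end{proposition}

\begin{proof}
If $\e\pi=\nu$, then $\e\KL(\pi|\tau)=\e\KL(\pi|\nu)+\KL(\nu|\tau)$. Suppose that $(\zeta,\tau)$ has spin marginal $\nu$. Then $\KL(\nu|\tau)<\infty$, and Proposition \ref{var} gives \eqref{constr}, with $\pi_{T,X_T}$ as the only maximizer. The problem \eqref{constr} does not involve $\tau$. Its maximizer determines $M$, then $X=W+\int mM$, and then $\tau$ through \eqref{marg}. This proves uniqueness.

For existence, first let $\zeta$ be a step path and let $\nu$ have finite support $\Sigma$. For $f\in\R^\Sigma$, let $G(f)$ be the value of $\Phi(0,0)$ when $\tau$ is replaced by the weights $e^{f(\sigma)}$. Differentiate \eqref{pde} in a direction $f'$, denoting this derivative by a prime. We get $\cL\Phi'=0$ and $\cL\Phi''=-m(\Phi'_x)^2$, and so
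$$
G'=\e\int f'\,d\pi_{T,X_T},\qquad G''\geq\e\Var_{\pi_{T,X_T}}(f').
$$
Thus the gradient of $G$ is the spin marginal, and its Hessian is positive definite modulo constants. Also $G(f)\geq\e\Phi(T,W_T)\geq\max f-T/2$, so $G(f)-\int f\,d\nu$ is coercive modulo constants. Its minimizer gives the required prior, and the implicit function theorem gives the smoothness.

In general, approximate $(\zeta,\nu)$ by such pairs and take a limit point of the priors. By Proposition \ref{basic}$(ii)$ it produces the marginal $\nu$, and hence it is not a Dirac mass. The same compactness argument, combined with uniqueness, proves continuity.
\end{proof}

We record two consequences of \eqref{constr}. First, by Proposition \ref{var},
\begin{equation}\label{dual}
\varphi_\nu(\zeta)-\KL(\nu|\tau)\leq\Phi_{\zeta,\tau}(0,0)\quad\text{for every prior }\tau,
\end{equation}
with equality for $\tau=\tau(\zeta,\nu)$. Second, let $\Gamma$ correspond to $(\zeta,\tau(\zeta,\nu))$ and put $\Psi(t)=\int_0^t\Gamma$. For any $\tilde\zeta\in\cZ_T$ we have $\int_0^T\tilde m\Gamma=\Psi(T)-\int_0^1\Psi(\tilde\zeta)$. Using the maximizer for $\zeta$ as a competitor for $\tilde\zeta$, and then $\Gamma'\leq1$, we obtain
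\begin{align}
\varphi_\nu(\tilde\zeta)-\varphi_\nu(\zeta)&\geq-\frac12\int_0^1\big(\Psi(\tilde\zeta)-\Psi(\zeta)\big)\label{tangent}\\
&\geq-\frac12\int_0^1q_\zeta\,(\tilde\zeta-\zeta)-\frac14\|\tilde\zeta-\zeta\|^2.\label{tangent2}
\end{align}
Exchanging the two paths and using the continuity of $q_\zeta$, we see that $\varphi_\nu$ is continuously differentiable along segments, with gradient $-q_\zeta/2$.

\section{The overlap under a change of path}\label{secmono}

In this section $\nu$ has finite support $\Sigma$, with extreme points $\sigma_-<\sigma_+$. Fix $0=m_0<m_1<\dots<m_k=1$ and put $w_j=m_j-m_{j-1}$. Let
$$
0<t_1(s)<\dots<t_k(s)\leq T,\qquad s\in[0,1],
$$
be affine functions of $s$, and set $t_0=0$ and $t_{k+1}=\infty$. Let $\zeta_s$ equal $t_j(s)$ on $(m_{j-1},m_j)$, and let $\tau_s=\tau(\zeta_s,\nu)$. All objects below belong to $(\zeta_s,\tau_s)$. A dot denotes the derivative in $s$, with the other variables held fixed. Our goal is the following bound on the functions $q_j(s)=\Gamma(t_j(s))$.

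\begin{proposition}\label{key}
For every $s$, we have $\sum_jw_j\dot t_j\dot q_j\geq e^{-6T}\Var(\nu)^2\sum_jw_j\dot t_j^{\,2}$.
\end{proposition}

On the strip $t_j<t<t_{j+1}$ the coefficient $m$ equals $m_j$. Write the density of $X_t$ as
$$
P(t,x)=e^{m(t)\Phi(t,x)-V(t,x)}.
$$
The factor $e^{-V}$ is the Gaussian density on the first strip. It solves the heat equation on each strip, and it is multiplied by $e^{-w_j\Phi}$ at time $t_j$. Both operations preserve log-concavity, so
\begin{equation}\label{Vconvex}
V_{xx}\geq0.
\end{equation}
This is the only information on the shape of the solution that we need besides $\chi>0$. The factorization of $P$, the use of $B$ as a coordinate and the function $Q$ below all appear in the study of the SK model in \cite{L1}; for \eqref{Vconvex} see also \cite{C}.

The idea is to describe the change in the law of $M_t$ as a shift of time that depends on the position. For $\sigma_-<y<\sigma_+$, let $x$ solve $B(t,x)=y$, and put
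\begin{equation}\label{U}
U(t,y)=\e(y-M_t)_+=\int_{-\infty}^x(y-B(t,x'))P(t,x')\,dx'.
\end{equation}
Differentiating, with $\cL B=0$ and $P_t=\frac12P_{xx}-(mBP)_x$, gives
\begin{equation}\label{Ueq}
U_{yy}=\frac P\chi,\qquad U_t=\frac{P\chi}2=\frac{\chi^2}2U_{yy}.
\end{equation}
We define three functions of $(t,x)$,
$$
\lambda=\frac{\dot U}{U_t}(t,B(t,x)),\qquad
g=\Big(\frac{\dot B}\chi\Big)_x,\qquad
Q=\Big(\frac{B_t}\chi\Big)_x=-\frac12(\log\chi)_{xx}-m\chi.
$$
The first is the time shift. For $t>0$, all these functions are smooth up to the boundary of each strip, by the formulas in the Appendix. We also need two operators,
$$
\cD=\partial_t+\frac12\partial_x^2+\Big(mB+\frac{\chi_x}\chi\Big)\partial_x,\qquad
\cR=\partial_t-\frac12\partial_x^2+V_x\partial_x.
$$
For smooth $F$, direct computation gives
\begin{gather}
\cL(\chi F)=\chi(\cD F-m\chi F),\qquad(\cD-\cR)F=\frac{(P\chi F_x)_x}{P\chi},\label{ops}\\
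(\cD F)_x=\cD F_x-(2Q+m\chi)F_x,\qquad(\cR F)_x=\cR F_x+V_{xx}F_x.\label{comm}
\end{gather}

\begin{lemma}\label{eqs}
On each strip,
\begin{equation}\label{lin}
\cD g=(2Q+m\chi)g,\qquad\cD Q=(2Q+m\chi)Q,\qquad\cR\lambda=2(g-Q\lambda).
\end{equation}
As $t$ increases through $t_j$, the function $\lambda$ is continuous, $Q$ jumps by $-w_j\chi$, and $g$ jumps by $w_j\dot t_j\chi$. Moreover,
\begin{equation}\label{qdot}
\dot q_j=\e\,\chi^2(\lambda+\dot t_j)\quad\text{at time }t_j.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $\cL B=0$ shows that $\dot B$ and $B_t$ are annihilated by $\cL+m\chi$. By \eqref{ops}, $\cD(\dot B/\chi)=\cD(B_t/\chi)=0$. Now \eqref{comm} gives the first two equations.

For the third, let $\tilde\chi$ and $\tilde\lambda$ be $\chi$ and $\lambda$ as functions of $(s,t,y)$. By the chain rule, $\partial_s\log\tilde\chi=g$ and $\partial_t\log\tilde\chi=Q$. So \eqref{Ueq} gives
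$$
\dot U_t=\tfrac12\tilde\chi^2\dot U_{yy}+2gU_t,\qquad U_{tt}=\tfrac12\tilde\chi^2U_{tyy}+2QU_t.
$$
Substituting $\dot U=\tilde\lambda U_t$, we get
$$
\tilde\lambda_t-\tfrac12\tilde\chi^2\tilde\lambda_{yy}-\tilde\chi^2(\log U_t)_y\tilde\lambda_y=2(g-Q\lambda).
$$
The left side is $\cR\lambda$, because
\begin{gather*}
\tilde\lambda_t=\lambda_t+\Big(mB+\frac{\chi_x}{2\chi}\Big)\lambda_x,\qquad
\tilde\chi^2\tilde\lambda_{yy}=\lambda_{xx}-\frac{\chi_x}\chi\lambda_x,\\
\tilde\chi^2(\log U_t)_y\tilde\lambda_y=\Big(mB-V_x+\frac{\chi_x}\chi\Big)\lambda_x.
\end{gather*}

The functions $B$, $\chi$, $P$, $U$ and $U_t$ are continuous across $t=t_j(s)$ for every $s$. Differentiating along this curve shows that $\dot B+\dot t_jB_t$ and $\dot U+\dot t_jU_t$ have no jump. Therefore $g+\dot t_jQ$ and $\lambda$ have no jump. The jump of $Q$ is clear from its formula.

Finally, $2\int_{\sigma_-}^{\sigma_+}U\,dy=\sigma_+^2-2\sigma_+b+\Gamma(t)$, and $b$ does not depend on $s$. Hence $\dot\Gamma=\int\lambda P\chi^2dx$. Adding $\dot t_j\Gamma'$ gives \eqref{qdot}.
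\end{proof}

Write $\langle F\rangle=\e\chi F=\int FP\chi\,dx$, and define
$$
\cW(t)=\big\langle g\lambda-Q\lambda^2-\tfrac12\lambda_x^2\big\rangle.
$$
The next lemma, proved in the Appendix, justifies the integrations by parts and the uses of It\^o's formula in this section. Part $(iii)$ is the place where we need the whole of $\nu$, and not only its mean, to be independent of $s$.

\begin{lemma}\label{growth}
\begin{itemize}
\item[$(i)$] On each strip, the functions $\log P$, $\log\chi$, $V$, $g$, $Q$, $\lambda$ and their derivatives in $(t,x)$ grow at most polynomially in $x$. The bounds are uniform in $s$ and for $t$ in compact subsets of $(0,\infty)$, and $P$ has Gaussian tails there.
\item[$(ii)$] As $t\downarrow0$, we have $\cW(t)\to0$ and $\langle|\lambda|\rangle\to0$.
\item[$(iii)$] We have $\limsup_{t\to\infty}\cW(t)\leq0$.
\end{itemize}
\end{lemma}

We can now state the monotonicity formula.

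\begin{lemma}\label{formula}
On each strip,
$$
\cW'(t)=\tfrac12\big\langle(\cD\lambda)^2+V_{xx}\lambda_x^2\big\rangle.
$$
\end{lemma}

\begin{proof}
By \eqref{ops}, $\frac d{dt}\langle F\rangle=\langle\cD F-m\chi F\rangle$ and $\langle F(\cD-\cR)G\rangle=-\langle F_xG_x\rangle$. Since $\cD(FG)=G\,\cD F+F\,\cD G+F_xG_x$, it follows that
\begin{equation}\label{product}
\frac d{dt}\langle FG\rangle=\langle G\,\cD F+F\,\cR G-m\chi FG\rangle.
\end{equation}
We use this three times. With $(F,G)=(g,\lambda)$, the equations \eqref{lin} give
$$
\frac d{dt}\langle g\lambda\rangle=2\langle g^2\rangle.
$$
This is the pairing of a backward and a forward equation that is familiar from mean field games \cite{LL}. With $(F,G)=(Q,\lambda^2)$ and $\cR(\lambda^2)=2\lambda\cR\lambda-\lambda_x^2$, we get
$$
\frac d{dt}\langle Q\lambda^2\rangle=\langle4Q\lambda g-2Q^2\lambda^2-Q\lambda_x^2\rangle.
$$
Subtracting, and using \eqref{lin} once more,
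\begin{equation}\label{first}
\frac d{dt}\langle g\lambda-Q\lambda^2\rangle=\big\langle\tfrac12(\cR\lambda)^2+Q\lambda_x^2\big\rangle.
\end{equation}
For a general prior $Q$ can be negative, and the last term must be removed. Take $F=G=\lambda_x$ in \eqref{product}. By \eqref{comm} and an integration by parts,
\begin{align*}
\frac d{dt}\langle\lambda_x^2\rangle&=\big\langle\lambda_x(\cD\lambda+\cR\lambda)_x+(2Q-V_{xx})\lambda_x^2\big\rangle\\
&=\big\langle(\cR\lambda)^2-(\cD\lambda)^2+(2Q-V_{xx})\lambda_x^2\big\rangle.
\end{align*}
Subtracting half of this from \eqref{first} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Let $E_j$ be the value of $\e\chi^2(\lambda+\dot t_j)^2$ at time $t_j$, and let $E=\frac12\int_0^\infty\langle(\cD\lambda)^2\rangle\,dt$. By Lemma \ref{eqs}, the jump of $\cW$ at $t_j$ is
$$
w_j\,\e\chi^2\lambda(\lambda+\dot t_j)=w_j(E_j-\dot t_j\dot q_j).
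$$
The total change of $\cW$ over $(0,\infty)$ is nonpositive by Lemma \ref{growth}. So Lemma \ref{formula} and \eqref{Vconvex} give
\begin{equation}\label{squares}
\sum_jw_j\dot t_j\dot q_j\geq E+\sum_jw_jE_j.
\end{equation}

It remains to bound $\dot t_j$ by the right side. Let
$$
N_t=\chi(t,X_t)\exp\int_0^tm(r)\chi(r,X_r)\,dr.
$$
By \eqref{ops}, $\e N_t=\chi(0,0)$ and $\frac d{dt}\e N_t\lambda=\e N_t\cD\lambda$. The function $\e N_t\lambda$ is continuous in $t$ and tends to zero as $t\downarrow0$. Therefore
$$
\chi(0,0)\,\dot t_j=\e N_{t_j}(\lambda+\dot t_j)-\int_0^{t_j}\e N_t\cD\lambda\,dt.
$$
For $t\leq T$ we have $N_t\leq e^T\chi$. The Cauchy--Schwarz inequality gives
$$
\chi(0,0)^2\,\dot t_j^{\,2}\leq e^{2T}\big(\sqrt{E_j}+\sqrt{2TE}\,\big)^2\leq e^{2T}(1+2T)(E_j+E).
$$
Sum this with the weights $w_j$. The result follows from \eqref{squares}, \eqref{Echi} and the inequality $(1+T)^2(1+2T)\leq e^{4T}$.
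\end{proof}

\section{Proofs of Theorems \ref{rigid}, \ref{char}, \ref{cs} and \ref{mono}}\label{proofs}

We begin with Theorem \ref{mono}, on which the others depend.

\subsection{Proof of Theorem \ref{mono}}

\begin{proof}[Proof of Theorem \ref{mono}]
Part $(i)$ is contained in Proposition \ref{prior}. Suppose that $\nu$ has finite support and that $\zeta_0,\zeta_1$ are step paths on a common partition, with positive and strictly increasing values. Then \eqref{strong} follows by integrating Proposition \ref{key} over $s$. Such data are dense, so the continuity in Proposition \ref{prior} gives \eqref{strong} in general. The gradient of $\varphi_\nu$ was computed after \eqref{tangent2}, and strict concavity follows. This proves $(ii)$, and also the uniqueness in $(iii)$.

For the rest of $(iii)$, set $T=(u-q_M)^{-2}$ and $c=e^{-6T}\Var(\nu)^2$. We first check that the iteration preserves $\cZ_T$. Let $\zeta\in\cZ_T$. Since $t-\Gamma(t)$ is nondecreasing, the function $\zeta-\Gamma\circ\zeta+\mu^{-1}$ is nondecreasing. It is at least $-\Gamma(0)+b^2=0$. It is at most $T-\Gamma(T)+q_M\leq T$, because $u-\Gamma(T)\leq T^{-1/2}$ by \eqref{Echi}.

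Now consider the concave functional
\begin{equation}\label{K}
K(\zeta)=\varphi_\nu(\zeta)+\frac12\int_0^1\zeta\,\mu^{-1},
\end{equation}
which is bounded on $\cZ_T$ because its gradient is bounded. Put $d_n=\|\mu^{-1}-q_{\zeta^n}\|$. By \eqref{tangent2},
\begin{equation}\label{ascent}
K(\zeta^{n+1})\geq K(\zeta^n)+d_n^2/4,
\end{equation}
so $d_n\to0$. By \eqref{strong}, $\|\zeta^n-\zeta^l\|\leq(d_n+d_l)/c$. Thus $\zeta^n$ converges to some $\zeta\in\cZ_T$ with $q_\zeta=\mu^{-1}$, and $\|\zeta^n-\zeta\|\leq d_n/c$.

Let $\Delta_n=K(\zeta)-K(\zeta^n)\geq0$. Concavity gives $\Delta_n\leq d_n^2/(2c)$. Then \eqref{ascent} gives $\Delta_{n+1}\leq(1-c/2)\Delta_n$ and $d_n^2\leq4\Delta_n$, so the convergence is geometric.
\end{proof}

\subsection{Proofs of Theorems \ref{char} and \ref{rigid}}

For a path and a prior, define
\begin{equation}\label{Xi}
\Xi(q)=\int_{b^2}^q\Gamma^{-1}(r)\,dr,\qquad q\in[b^2,u).
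\end{equation}
By Proposition \ref{basic}, $\Xi$ is $C^2$ and $\Xi''\geq1$. Young's inequality says that $\Psi(t)+\Xi(q)\geq tq$, with equality exactly when $q=\Gamma(t)$. The next lemma combines the first order optimality condition, given for Ising spins in \cite{JT2}, with an elementary case of Toland's duality \cite{To}.

\begin{lemma}\label{opt}
Let $(\xi,\tau)$ be a model and $\mu$ a probability measure on $[0,1]$. Let $\nu$, $\Gamma$ and $\Xi$ belong to $(\xi'\circ\mu^{-1},\tau)$, and put $A_\mu(q)=\Psi(\xi'(q))-\theta(q)$. The following are equivalent.
\begin{itemize}
\item[$(i)$] $\mu$ is a Parisi measure.
\item[$(ii)$] Every point of $\supp\mu$ maximizes $A_\mu$ over $[0,1]$.
\item[$(iii)$] Every point of $\supp\mu$ lies in $[b^2,u)$ and maximizes $\xi-\Xi$ there.
\end{itemize}
Every maximizer $q$ of $\xi-\Xi$ satisfies $\Gamma(\xi'(q))=q$. This last statement holds for the functions $\Gamma$ and $\Xi$ of any path and prior.
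\end{lemma}

\begin{proof}
By \eqref{dual} and \eqref{tangent}, every probability measure $\tilde\mu$ on $[0,1]$ satisfies
\begin{equation}\label{affine}
\begin{split}
\cP(\tilde\mu)&\geq\varphi_\nu(\xi'\circ\tilde\mu^{-1})-\KL(\nu|\tau)+\frac12\int\theta\,d\tilde\mu\\
&\geq\cP(\mu)-\frac12\int A_\mu\,d(\tilde\mu-\mu).
\end{split}
\end{equation}
So $(ii)$ implies $(i)$. Conversely, let $\mu$ be a minimizer and put $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_q$. Applying \eqref{affine} with $(\mu_\varepsilon,\mu)$ in place of $(\mu,\tilde\mu)$ gives $A_{\mu_\varepsilon}(q)\leq\int A_{\mu_\varepsilon}d\mu$. Letting $\varepsilon\downarrow0$ proves $(ii)$.

The rest of the argument applies to any path and prior, with $A=\Psi\circ\xi'-\theta$. Young's inequality gives $A\geq\xi-\Xi$ on $[b^2,u)$. For $q\in[0,1]$, put $q'=\Gamma(\xi'(q))\in[b^2,u)$. The equality case of Young's inequality and the strict convexity of $\xi$ give
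$$
A(q)=\xi(q)+\xi'(q)(q'-q)-\Xi(q')\leq\xi(q')-\Xi(q'),
$$
with equality only if $q'=q$. Hence $A$ and $\xi-\Xi$ have the same supremum and the same maximizers, and $q'=q$ at each of them.
\end{proof}

In this lemma $\Xi$ still depends on the model. Theorem \ref{mono} removes that dependence.

\begin{proof}[Proof of Theorem \ref{char}]
The first assertion follows from Lemma \ref{opt}. Given an admissible pair, let $\zeta$ be the unique path with $q_\zeta=\mu^{-1}$. Put $\tau_{\mu,\nu}=\tau(\zeta,\nu)$, and let $\Xi_{\mu,\nu}$ be the function \eqref{Xi} of $(\zeta,\tau_{\mu,\nu})$. Thus $\zeta=\Xi_{\mu,\nu}'\circ\mu^{-1}$.

Assume $(a)$ and put $\tilde\zeta=\xi'\circ\mu^{-1}$. Then $\tau=\tau(\tilde\zeta,\nu)$, and Lemma \ref{opt} gives $q_{\tilde\zeta}=\mu^{-1}$. By uniqueness, $\tilde\zeta=\zeta$ and $\tau=\tau_{\mu,\nu}$. The function $\Xi$ in Lemma \ref{opt} is therefore $\Xi_{\mu,\nu}$, and $(b)$ follows.

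Assume $(b)$. By the last part of Lemma \ref{opt}, $\xi'=\Xi_{\mu,\nu}'$ on $\supp\mu$. Hence $(\xi'\circ\mu^{-1},\tau)=(\zeta,\tau_{\mu,\nu})$. This pair has spin marginal $\nu$ and satisfies condition $(iii)$ of Lemma \ref{opt}, which gives $(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
By Theorem \ref{char}, both priors equal $\tau_{\mu,\nu}$. On $\supp\mu$, each $\xi_i-\Xi_{\mu,\nu}$ is constant and $\xi_i'=\Xi_{\mu,\nu}'$. This proves $(i)$. The function $\xi_0'-\xi_1'$ is analytic in the disc $|q|<2$. If it has infinitely many zeros in $[0,1]$, it vanishes identically, and $(ii)$ follows since $\xi_0(0)=\xi_1(0)=0$. For Ising spins without field, $\Phi$ is even in $x$ and $X$ is symmetric, so the spin marginal is uniform.
\end{proof}

\subsection{Proof of Theorem \ref{cs}}

We first identify \eqref{S} with a Legendre transform of $\varphi_\nu$.

\begin{lemma}\label{legendre}
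Let $(\mu,\nu)$ be admissible, let $K$ be as in \eqref{K}, and let $\zeta$ satisfy $q_\zeta=\mu^{-1}$. Then
$$
S_\nu(\mu)=K(\zeta)=\max_{\tilde\zeta}K(\tilde\zeta),
$$
and the supremum in \eqref{S} is attained by a coupling that satisfies \eqref{Xiprime}.
\end{lemma}

\begin{proof}
The second equality holds because $K$ is concave and its gradient vanishes at $\zeta$. If $q_M=b^2$, then $\zeta=0$ and $S_\nu(\mu)=K(0)=0$. Assume that $q_M>b^2$.

Take a normalized coupling, and let $\pi$ be the conditional law of $\sigma$ given $Z$. Then $\e\pi=\nu$ and $\e\KL(\pi|\nu)=I(\sigma;Z)$. Let $\kappa$ be a measurable function on $[b^2,q_M]$ with $|\kappa|$ bounded above and away from zero. Define
$$
\Lambda(q)=\int_{b^2}^q\kappa^2,\qquad W_{\Lambda(q)}=\int_{b^2}^q\kappa\,dZ,\qquad T=\Lambda(q_M),\qquad\tilde\zeta=\Lambda\circ\mu^{-1}.
$$
Then $W$ is a Brownian motion on $[0,T]$, and up to the time change it generates the same filtration as $Z$. We have
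$$
\e M^\pi_TW_T=\int_{b^2}^{q_M}\kappa a,\qquad\e(M^\pi_{\Lambda(q)})^2=q,\qquad\tilde m(\Lambda(q))=\mu([0,q]).
$$
By Fubini's theorem, $\int_0^1\tilde\zeta\mu^{-1}=\int_{b^2}^{q_M}\kappa(q)^2\int_{(q,1]}r\,d\mu(r)\,dq$. Also,
$$
q\,\mu([0,q])+\int_{(q,1]}r\,d\mu(r)=u-\hat\mu(q).
$$
Substituting in \eqref{constr} gives
\begin{equation}\label{clock}
K(\zeta)\geq K(\tilde\zeta)\geq\int_{b^2}^{q_M}\Big(\kappa a-\frac12\kappa^2\hat\mu\Big)dq-I(\sigma;Z).
\end{equation}
Choose $\kappa=(a+\varepsilon)/\hat\mu$ where $a\geq0$, and $\kappa=(a-\varepsilon)/\hat\mu$ elsewhere. This is allowed because $u-q_M\leq\hat\mu\leq1$. The integrand becomes $(a^2-\varepsilon^2)/(2\hat\mu)$, and letting $\varepsilon\downarrow0$ gives $S_\nu(\mu)\leq K(\zeta)$.

For the reverse inequality, start from the diffusion of $(\zeta,\tau_{\mu,\nu})$. Take $\Lambda=\Gamma^{-1}=\Xi_{\mu,\nu}'$, $\kappa=\sqrt{\Lambda'}$ and $T=\Lambda(q_M)$. Put $Z_q=\int_0^{\Lambda(q)}\sqrt{\Gamma'}\,dW$, and draw $\sigma$ from $\pi_{T,X_T}$. This coupling is normalized, and $\tilde\zeta=\zeta$. Since $\pi_{T,X_T}$ is the maximizer in \eqref{constr}, equality holds in \eqref{clock}. By \eqref{Echi}, $\e\chi=\hat\mu(q)$ at time $\Lambda(q)$. Therefore
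$$
a(q)=\frac d{dq}\int_0^{\Lambda(q)}\sqrt{\Gamma'}\,\e\chi\,dt=\kappa(q)\hat\mu(q).
$$
The integrand in \eqref{clock} is then $a^2/(2\hat\mu)$, and $\Lambda'=a^2/\hat\mu^2$. This proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cs}]
Let $\mathcal C(\mu,\nu)$ be the expression in braces in \eqref{csf}. Apply Lemma \ref{legendre} with $\tilde\zeta=\xi'\circ\mu^{-1}$. For every admissible $(\mu,\nu_P)$ we get
$$
\mathcal C(\mu,\nu_P)\geq\varphi_{\nu_P}(\xi'\circ\mu^{-1})-\KL(\nu_P|\tau)+\frac12\int\theta\,d\mu\geq\cP(\mu_P).
$$
The last step uses the second inequality in \eqref{affine} and Lemma \ref{opt}$(ii)$.

Now let $\nu$ be arbitrary, and put $\zeta=\xi'\circ\mu_P^{-1}$. Let $\mu$ have quantile function $q_\zeta$, computed with this $\nu$. The pair $(\mu,\nu)$ is admissible by Proposition \ref{basic}$(iii)$, and Lemma \ref{legendre} gives
$$
\mathcal C(\mu,\nu)=\varphi_\nu(\zeta)-\KL(\nu|\tau)+\frac12\int_0^1\big(\zeta q_\zeta-\xi(q_\zeta)\big).
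$$
By convexity, $\xi'(q)r-\xi(r)\leq\theta(q)$ for $q,r\in[0,1]$. Together with \eqref{dual}, this gives $\mathcal C(\mu,\nu)\leq\cP(\mu_P)$. When $\nu=\nu_P$, the measure $\mu$ just constructed is $\mu_P$. This proves \eqref{csf} and the statements about where it is attained. The last assertion is part of Lemma \ref{legendre}.
\end{proof}

\section{The spherical case}\label{sphere}

The spherical model without field corresponds to a standard Gaussian spin marginal. This law is unbounded, so it is outside the scope of our theorems. The definition \eqref{S} still makes sense for it, with $b=0$ and $u=1$, and it can be evaluated.

In a normalized coupling, $|a|\leq1$ and $\e(\sigma-\e[\sigma|Z])^2=1-q_M$. Gaussian laws maximize entropy for a given variance, so $I(\sigma;Z)\geq-\frac12\log(1-q_M)$. Both bounds are attained by $\sigma=Z_{q_M}+\sqrt{1-q_M}\,z$, with $z$ an independent standard Gaussian. Hence
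$$
S_\nu(\mu)=\frac12\int_0^{q_M}\frac{dq}{\hat\mu(q)}+\frac12\log(1-q_M).
$$
This is the entropic part of the Crisanti--Sommers functional \cite{CS}. With $a\equiv1$, formula \eqref{Xiprime} becomes $\Xi'(q)=\int_0^q\hat\mu^{-2}$, and condition $(b)$ of Theorem \ref{char} takes the form of Talagrand's criterion \cite[Proposition 2.1]{T2}, which is the basis of \cite[Section 5]{AC1}.

The bound $|a|\leq1$ also shows that the spherical relation between $\xi$ and $\mu_P$ is extremal. By Theorem \ref{char} and \eqref{Xiprime}, every model with bounded spins satisfies
$$
\xi'(q)\leq\int_{b^2}^q\frac{dr}{\hat\mu_P(r)^2},\qquad q\in\supp\mu_P.
$$

\section*{Appendix}

We prove Lemma \ref{growth}, in the setting of Section \ref{secmono}. Call a function \emph{moderate} if it is bounded by $C(1+|x|)^n$ for some $C$ and $n$, uniformly in $s$ and for $t$ in each compact subset of $(0,\infty)$. Derivatives are taken in $(s,t,x)$ within a strip, and they are one-sided on its boundary. Constants may depend on all the fixed data. Let $\gamma_t$ be the centered Gaussian density of variance $t$, and let $z$ be a standard Gaussian variable.

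\medskip\noindent\emph{Step 1: bounds on $\Phi$.}
Let $d_\pm\leq2$ be the distance from $\sigma_\pm$ to the rest of $\Sigma$, and put $\omega(x)=\min(e^{-d_+x},e^{d_-x})$. We claim that
$$
\Phi=\sigma_\pm x+c_\pm(s,t)+h_\pm,
$$
where $c_\pm$ is smooth, $h_\pm\geq0$, and $h_\pm$ and all its derivatives are $O(\omega)$ on $\{\pm x\geq0\}$, uniformly for bounded $t\geq0$. On the last strip this follows from \eqref{pde}. Suppose that it holds at time $t_{j+1}$, with data $c_+$ and $h_+$, and put $v=t_{j+1}-t$. For $j\geq1$ the Cole--Hopf formula gives
$$
\Phi(t,x)=\sigma_+x+c_++\frac{m_j\sigma_+^2v}2+\frac1{m_j}\log\Big(1+\e\,(e^{m_jh_+}-1)(x+m_j\sigma_+v+\sqrt v\,z)\Big).
$$
By the hypothesis for both signs, $e^{m_jh_+}-1$ and its derivatives are $O(e^{-d_+x}+e^{-2x})$ on $\R$. Gaussian convolution preserves this bound, and the heat equation turns derivatives in $v$ into derivatives in $x$. This proves the claim on the strip for the sign $+$. The other sign is symmetric. For $j=0$ the equation is linear and the same argument applies.

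Consequently, every derivative of $B$ of positive order is $O(\omega)$. On the last strip $\chi\geq c\,\omega$ for bounded $t$. By \eqref{ito} this extends to earlier times, since the drift of $X$ is bounded and $\log\omega$ is Lipschitz. Thus, for bounded $t\geq0$, the functions $\chi_x/\chi$, $\chi_t/\chi$, $\dot B/\chi$, $g$ and $Q$ are bounded together with their derivatives.

\medskip\noindent\emph{Step 2: bounds on $P$.}
Let $0<t'\leq t$ lie in the same closed strip, and suppose that $e^{-V(t',\cdot)}=\gamma_{t'}e^{-h}$ with $h$ Lipschitz. Put $Y=t'x/t+\sqrt{t'(t-t')/t}\,z$. For $F$ of polynomial growth,
$$
\big(\gamma_{t-t'}*(Fe^{-V(t',\cdot)})\big)(x)=\gamma_t(x)\,\e F(Y)e^{-h(Y)}.
$$
Take $F=1$ and recall that $w_j\Phi$ is added to $V$ at time $t_j$. By induction, $|V_x-x/t|\leq1$ for all $t>0$. Since $Y$ has variance at most $t'$, it follows that if $|F|\leq(1+|x|)^n$, then
\begin{equation}\label{bridge}
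\big|\gamma_{t-t'}*(Fe^{-V(t',\cdot)})\big|(x)\leq C\,(1+t'|x|/t)^n\,e^{-V(t,x)}.
\end{equation}
Here $C$ depends only on $n$ and on an upper bound for $t'$. Apply \eqref{bridge} at $t'=t_j$ to the derivatives of $e^{-V}$, using the heat equation for time derivatives. Induction over the strips shows that $V$, $\log P$ and all their derivatives are moderate. Moreover $|(\log P)_x+x/t|\leq2$, so $P$ has Gaussian tails, and
\begin{equation}\label{tail}
\int_x^\infty(1+|x'|)^nP(t,x')\,dx'\leq C(1+|x|)^nP(t,x),\qquad x\geq0.
\end{equation}
The same bound holds for the left tail when $x\leq0$.

\medskip\noindent\emph{Step 3: proof of $(i)$.}
Only $\lambda$ remains. We suppress $t$. By \eqref{U} and \eqref{Ueq},
\begin{equation}\label{lam}
\tfrac12(P\chi\lambda)(x)=\int_{-\infty}^x\big[(B(x)-B(x'))\dot P(x')-\dot B(x')P(x')\big]dx'.
\end{equation}
The integral over all of $\R$ vanishes, because $\int P=1$ and $\int BP=b$ for every $s$. So we may always integrate over the tail that does not contain the origin. On that tail, $|B(x)-B(x')|+|\dot B(x')|\leq C\omega(x)$. By \eqref{tail}, $\lambda$ is moderate, and in the same way so is $\phi=P^{-1}\int_{-\infty}^x\dot P$. Differentiating \eqref{lam} gives
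$$
\lambda_x=2\phi-2\dot B/\chi-\lambda\,(\log P\chi)_x,\qquad\phi_x=\dot P/P-\phi\,(\log P)_x.
$$
Hence all $x$-derivatives of $\lambda$ are moderate. The pointwise equation for $\cR\lambda$ in \eqref{lin} then controls the time derivatives.

\medskip\noindent\emph{Step 4: proof of $(ii)$.}
On the first strip, $P=\gamma_t$, $\dot P=0$ and $\int\dot B\gamma_t=0$. By \eqref{lam}, $F=\chi\lambda/2$ is the solution of Stein's equation $F_x-xF/t=-\dot B$ that has polynomial growth. Mehler's formula gives
$$
F(t,x)=t\int_0^1\e\,\dot B_x\big(t,\ rx+\sqrt{t(1-r^2)}\,z\big)\,dr.
$$
By Step 1, $|F|+|F_x|\leq Ct$, and so $|\lambda|+|\lambda_x|\leq Cte^{2|x|}$. Since $g$ and $Q$ are bounded and $X_t=W_t$, this proves $(ii)$.

\medskip\noindent\emph{Step 5: proof of $(iii)$.}
Let $t\geq t'=T+1$, and take covariances under $\pi_{t,x}$. For a function $f$ on $\Sigma$, the ratio $\Cov(\sigma,f)/\Var(\sigma)$ is an average of the slopes $(f(\sigma)-f(\sigma'))/(\sigma-\sigma')$. The weights are proportional to
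$$
(\sigma-\sigma')^2\,\tau_s(\sigma)\tau_s(\sigma')\,e^{(\sigma+\sigma')x-t(\sigma^2+\sigma'^2)/2}.
$$
The function $\dot B/\chi$ is such a ratio with $f=\dot\tau_s/\tau_s$, and $B_t/\chi$ is one with $f=-\sigma^2/2$. Their $x$-derivatives $g$ and $Q$ are therefore bounded, uniformly in $t\geq t'$.

For $\sigma\in\Sigma$, put
$$
\rho_\sigma=P\,\pi_{t,x}(\sigma)=\tau_s(\sigma)e^{\sigma x-t\sigma^2/2-V},\qquad v_\sigma=-\frac1{\rho_\sigma}\int_{-\infty}^x\dot\rho_\sigma.
$$
Then \eqref{U} reads $U=\sum_\sigma(y-\sigma)\int_{-\infty}^x\rho_\sigma$. Differentiating in $s$ gives $\lambda=2\Cov(\sigma,v_\sigma)/\Var(\sigma)$, and so $|\lambda|\leq C\max_\sigma|v_\sigma|$.

Now $\int\rho_\sigma\,dx=\nu(\sigma)$ does not depend on $s$, so $\int\dot\rho_\sigma\,dx=0$. The tail bound \eqref{tail} also holds for $\rho_\sigma$, and hence $v_\sigma(t',\cdot)$ has polynomial growth. The function $\rho_\sigma(t,\cdot)$ is the convolution of $\rho_\sigma(t',\cdot)$ with the Gaussian law of mean $\sigma(t-t')$ and variance $t-t'$. This kernel does not depend on $s$, so $\rho_\sigma v_\sigma$ evolves in the same way. Equivalently, $v_\sigma e^{-V}$ evolves by the heat semigroup. By \eqref{bridge},
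$$
|\lambda(t,x)|\leq C(1+|x|/t)^n\qquad\text{for all }t\geq t'.
$$
Since $|X_t|\leq t+|W_t|$, the moment $\e\lambda^4$ stays bounded. Using $\chi\leq1$ and \eqref{Echi}, we conclude that
$$
\cW(t)\leq C\,\e\chi(1+\lambda^2)\leq C(\e\chi)^{1/2}\leq Ct^{-1/4}.
$$
This completes the proof of Lemma \ref{growth}.\qed

\end{document}
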